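\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}
\allowdisplaybreaks

\begin{document}

\title{The Price of Bounded Actions in Unconstrained\\ Bandit Online Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online convex optimization on $\R^n$ with one-point feedback, for costs that increase along rays outside a ball of unknown radius $K$. No action outside this ball is ever better than its projection. We ask how much regret a decision maker must accept in order to keep all of her actions within radius $(1+\eps)K$ with probability $1-\delta$. For Lipschitz costs with Lipschitz gradients, we show that the minimax regret over $T$ rounds grows as $\min\{\eps^{-3/2}T^{1/2},\,T^{4/5}\}$, up to logarithmic factors. For $\eps=0$, when the unknown ball may never be left, we determine the leading term in all problem parameters up to an absolute constant. It does not depend on the dimension. Our algorithm runs in polynomial time and knows neither $K$ nor $T$. For $\delta=0$ the regret is necessarily linear. In contrast, with two-point feedback one can take $\eps=\delta=0$ and retain the rate $n^{1/2}T^{1/2}$.
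\end{abstract}

\section{Introduction}\label{sec:intro}

In bandit online convex optimization a decision maker faces a sequence of convex costs and sees only the value of each cost at the action she plays. Her regret compares the cost accumulated in $T$ rounds with that of the best static action. On a known compact subset of $\R^n$, the one-point gradient method of \cite{FKM} has regret of order $T^{3/4}$ for Lipschitz costs. The rate $\tilde O(\mathrm{poly}(n)\sqrt T)$ was attained in polynomial time in \cite{BLE} and has recently been improved to $\tilde O(n^{3/2}\sqrt T)$ \cite{BJLR}.\footnote{$\tilde O$ hides logarithmic factors.}

Without a constraint set, the decision maker must also find out how far she should go. Tatarenko and Kamgarpour \cite{TK} assume that all gradients point outward beyond a radius $K$ that is not known to the algorithm. For smooth costs they analyze a Gaussian one-point method, with a regret exponent approaching $2/3$. The central step of their analysis is that the means of the queries remain almost surely bounded.\footnote{The bound in \cite[Lemma~4]{TK} is stated as a constant, but it can only be a random variable. For $c_t(x)=\sqrt{1+\|x\|^2}$ the first increment of the method is at least a fixed multiple of the norm of a Gaussian vector. See also Remark~\ref{rem:sure}.} Their assumption suggests a sharper goal. It implies that an action outside the ball of radius $K$ is worse than its projection in every round. \emph{Can the decision maker avoid such actions without being told $K$, and what does this cost her in regret?} The question matters when the norm of an action represents a dose, a load, or a financial exposure.

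To our knowledge this question has not been considered. The comparator-adaptive methods of \cite{HCL} do not need the outward-gradient assumption. If the cost at the origin is known, they have regret of order $T^{3/4}$ for Lipschitz costs and $T^{2/3}$ for smooth costs, but they do not confine the actions to the unknown ball. Running a constrained algorithm on a slowly growing ball gives nearly $\sqrt T$ regret for fixed $K$, and does not confine them either. For stochastic optimization with a first-order oracle, \cite{IHC} keeps the iterates within a constant multiple of the unknown distance to the optimum. In safe online optimization, see for example \cite{HA}, the values of a constraint function are observed, whereas here only the cost is.

The closest results concern stochastic bandits with monotone action sequences. For a unimodal Lipschitz function on an interval, monotonicity raises the regret to $\tilde\Theta(T^{3/4})$ \cite{Chen,JLR}. For separable smooth convex functions with a Polyak--\L ojasiewicz inequality, \cite{SGK} attains $\tilde O(\sqrt T)$ while avoiding overshoot of the optimum. These works treat one fixed objective that is univariate or separable. Our costs are multivariate and change adversarially, and our actions need not be monotone.

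We answer the question with matching rates. Suppose that, with probability $1-\delta$, the actions must stay within radius $(1+\eps)K$ at all times. We show that the minimax regret grows as
\[
\min\{\eps^{-3/2}\,T^{1/2},\ T^{4/5}\},
\]
up to logarithmic factors. Thus any fixed relative overshoot is compatible with regret $\tilde O(n^{3/2}\sqrt T)$, the rate of \cite{BJLR} for a known ball. The rate $T^{2/3}$ of \cite{TK} is compatible with an overshoot of order $T^{-1/9}$, and with nothing smaller. With no overshoot, and with $l$ and $L$ denoting the Lipschitz constants of the costs and of their gradients, the minimax regret for large $T$ is
\begin{align}\label{eq:zero}
\Theta\Big(l^{2/5}L^{3/5}K^{8/5}\,\ln^{1/5}(1/\delta)\;T^{4/5}\Big),
\end{align}
with absolute constants and in every dimension. This price is specific to one-point feedback. Given two queries per round, we obtain the rate $\sqrt{nT}$ with an algorithm that surely never leaves the ball.

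Our algorithm plays in a ball that it enlarges when a sequential test shows that the costs still decrease at the boundary. Advancing by successive tests is familiar from \cite{Chen,JLR,SGK}. The difficulty in our setting is to compete with distant comparators while the test is inconclusive. Small regret within the current ball does not imply this when the costs vary in time. We therefore run a bandit algorithm over small affine displacements of the action, and we draw the action from an almost invariant law of the displacement followed by a projection. The regret against every comparator is then controlled by the cost of that projection, which is exactly what the test measures. The use of fixed points of learned transformations is due to \cite{GGM}, their approximation by averaging an orbit to \cite{ZAFS}, and deviations that move part of the way to a point appear in \cite{CDLWZ}. Our invariant law is a projected analogue of the ``core'' of \cite{BLE}.

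Section~\ref{sec:problem} states the problem. Section~\ref{sec:alg} presents the one-point algorithm and its regret bound, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:two} treats two-point feedback, and Section~\ref{sec:conclusion} concludes.

\section{Confined Online Optimization Problem}\label{sec:problem}
\subsection{Problem formulation}

A sequence of differentiable convex costs $c_t:\R^n\to\R$, $t=1,2,\ldots$, is fixed in advance. In round $t$ the decision maker chooses $x_t\in\R^n$, possibly at random, and observes $c_t(x_t)$. Her regret is
\[
R(T)=\sum_{t=1}^T c_t(x_t)-\inf_{u\in\R^n}\sum_{t=1}^T c_t(u).
\]
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm, $B_r$ for the closed ball of radius $r$ about the origin, and $s_+=\max\{s,0\}$. The symbol $\E_t$ denotes expectation given the history before round $t$. The letters $C,C_0,C_1$ denote positive absolute constants, and $C$ may change from line to line.

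\begin{assumption}\label{as:lip}
For all $t$ and $x$, $\|\nabla c_t(x)\|\le l$ and $|c_t(0)|\le l$.
\end{assumption}

\begin{assumption}\label{as:smooth}
For all $t$, the gradient $\nabla c_t$ is $L$-Lipschitz, where $L\ge l$.
\end{assumption}

\begin{assumption}\label{as:out}
There is $K\ge1$ such that $(x,\nabla c_t(x))>0$ for all $t$ and all $\|x\|>K$.
\end{assumption}

We denote by $\cC_K$ the set of sequences satisfying Assumptions~\ref{as:lip}--\ref{as:out}. The decision maker knows $l$ and $L$, but not $K$.

\begin{defin}\label{def:conf}
An algorithm is \emph{$(\eps,\delta)$-confined} if, for every $K\ge1$ and every sequence in $\cC_K$,
\[
\Pr\{\|x_t\|\le(1+\eps)K\ \text{ for all } t=1,2,\ldots\}\ge1-\delta .
\]
\end{defin}

Unless stated otherwise, $0\le\eps\le1$ and $0<\delta\le1/16$. With the convention $1/0=\infty$, put
\begin{align}\label{eq:M}
\Lambda=\ln\frac1\delta,\qquad
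M(K,T)=\min\left\{\frac1\eps,\ \Big(\frac{L^2K^2T}{l^2\Lambda}\Big)^{1/5}\right\},\qquad
\Gamma(T)=n^{3/2}\ln^5(3nT).
\end{align}
Note that $M(K,T)\ge1$ whenever $K\ge1$ and $T\ge\Lambda$. The number $M$ will turn out to be the order of the number of tests needed to double the radius of play.

The assumptions are those of \cite{TK}, where $K$ denotes the squared radius, with a bound on $c_t(0)$ made explicit. Without such a bound, arbitrary additive constants would make one-point feedback useless. Given a bound, the normalizations $|c_t(0)|\le l\le L$ are obtained by enlarging $l$ and $L$. The condition $K\ge1$ says that the unit ball is known to be admissible.

\begin{rem}\label{rem:radial}
Under Assumption~\ref{as:out} every $c_t$ increases along rays outside $B_K$, so the infimum in $R(T)$ is attained in $B_K$. Together with Assumption~\ref{as:smooth} we obtain, for every unit vector $e$ and every $s\ge0$,
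\begin{align}\label{eq:radial}
(\nabla c_t(se),e)\ge-L\,(K-s)_+ .
\end{align}
Hence a radial slope $-g<0$ at radius $s$ certifies that $K\ge s+g/L$.
\end{rem}

\section{Proposed Confined Algorithm}\label{sec:alg}
\subsection{One-point test of the radius}

As a subroutine we use the algorithm $\cA_\tau$ of \cite{BJLR} with horizon $\tau$ on the unit ball $\mathbb B$ of $\R^{n+1}$. Its expected regret against adaptively chosen convex losses with values in $[-1,1]$ is at most $C_0\Gamma(\tau)\sqrt\tau$. The precise statement is Theorem~\ref{th:base} in Appendix~\ref{app:support}.

Our algorithm maintains a nondecreasing radius $r_t$, starting from $r_1=1$. For $i,k\ge0$, \emph{phase} $(i,k)$ consists of the rounds with $2^i\le t<2^{i+1}$ and $2^k\le r_t<2^{k+1}$. In this phase we put $\tau=2^i$ and $\rho=2^k$, let $m$ be the smallest power of two with $m\ge4\max\{1,M(\rho,\tau)\}$, and set
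\begin{align}\label{eq:par}
h=\frac\rho m,\qquad G=3l\rho,\qquad \lambda=\sqrt{\frac{m\Lambda}{\tau}},\qquad
\delta_j=\frac\delta2\Big(\frac jm+\frac1{(i+1)(i+2)}\Big),\quad 0\le j<m.
\end{align}
Each $a=(a^0,w)\in\mathbb B$, with $a^0\in\R$ and $w\in\R^n$, defines the displacement
\[
\Phi_a(z)=z+\frac h3\Big(w-\frac{a^0z}{\rho}\Big).
\]
This map is affine in $a$ and moves each point of $B_{2\rho}$ by at most $h$. Let $\Pi_t$ be the projection onto $B_{r_t-h}$.

At the beginning of a phase we start a fresh copy of $\cA_\tau$ and set $j=0$ and $S=0$. In round $t$, let $P_t$ be the law of the next action of $\cA_\tau$. The round has three steps, and all draws use fresh randomness.

\begin{enumerate}
\item Draw $\nu$ uniformly from $\{0,\ldots,\tau-1\}$. Starting from the origin, apply the map $z\mapsto\Pi_t\Phi_a(z)$ a total of $\nu$ times, each time with an independent $a\sim P_t$. Call the result $z_t$. This step makes no query.

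\item Draw a uniform sign $s_t$, then draw $a_t\sim P_t$, and put $y_t=\Phi_{a_t}(z_t)$. If $s_t=-1$, play $x_t=y_t$ and advance $\cA_\tau$ with the action $a_t$ and the loss value $c_t(x_t)/G$. If $s_t=+1$, play $x_t=\Pi_ty_t$ and leave $\cA_\tau$ unchanged.

\item Put $Y_t=s_tc_t(x_t)/G$ and add $Y_t-\lambda$ to $S$. If $S\ge\lambda^{-1}\ln(1/\delta_j)$, set $r_{t+1}=r_t+h$, increase $j$ by one, and reset $S$ to zero. Otherwise set $r_{t+1}=r_t$.
\end{enumerate}

The rounds of a phase with a common value of $j$ form a \emph{test} of \emph{level} $\delta_j$. The test \emph{succeeds} if it ends with an increase of the radius. For fixed $k$, the number $m$ is a power of two that does not decrease with $i$. Therefore $r_t$ is always a multiple of the current $h$, we have $r_t+h\le2\rho$, and a phase contains at most $m$ tests. Round $t$ needs at most $t$ samples from $P_t$, so the algorithm runs in polynomial time.

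Since $\|z_t\|\le r_t-h$, all points $\Phi_a(z_t)$ lie in $B_{r_t}$, and so does $x_t$. By Assumption~\ref{as:lip}, $|c_t|\le G$ on this ball. Hence
\[
f_t(a)=c_t(\Phi_a(z_t))/G
\]
is a convex function from $\mathbb B$ to $[-1,1]$. Moreover,
\begin{align}\label{eq:Y}
|Y_t|\le1,\qquad \E_tY_t=\frac{\E_td_t}{2G},\qquad\text{where}\quad d_t=c_t(\Pi_ty_t)-c_t(y_t).
\end{align}
Thus the test accumulates estimates of the cost $d_t$ of the projection.

The analysis rests on three properties of this construction, which are proved in Appendix~\ref{app:proofs}. First, the projection is cheap whenever a further increase of the radius is forbidden.

\begin{lem}\label{lem:null}
If $r_t+h>(1+\eps)K$, then $d_t\le G\lambda$.
\end{lem}

Second, the cost of the projection controls the regret against all of $B_K$, even when $r_t$ is much smaller than $K$.

\begin{lem}\label{lem:step}
Let $u\in B_K$, $a^*=(\rho,u)/(\rho+K)\in\mathbb B$, and $A=3(\rho+K)/h$. Then
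\[
\E_t\{c_t(x_t)-c_t(u)\}\le AG\,\E_t\{f_t(a_t)-f_t(a^*)\}+(2A-1)G\,\E_tY_t+\frac{AG}{\tau}.
\]
\end{lem}

Third, the stopping rule limits the total estimated cost of the projections.

\begin{lem}\label{lem:sum}
For every initial segment $I$ of a phase, $\ \sum_{t\in I}Y_t\le4\sqrt{m\Lambda\tau}+2\Gamma(\tau)\sqrt\tau$.
\end{lem}

\subsection{Derivation of the confinement and regret bounds}

\begin{theorem}\label{th:upper}
The algorithm above is $(\eps,\delta)$-confined. For every $K\ge1$, every sequence in $\cC_K$, and every $T\ge\Lambda$, it satisfies
\begin{align}\label{eq:upper}
\E R(T)\le C\,J\,lK\Big(M^{3/2}\sqrt{\Lambda T}+M\,\Gamma(T)\sqrt T\Big),
\end{align}
where $M=M(K,T)$, and where $J=1$ if $M<1/\eps$ and $J=\log_2(2K)$ otherwise.
\end{theorem}

We begin with the boundedness of the actions, which the regret bound also uses.

\begin{lem}\label{lem:bounded}
For every sequence in $\cC_K$ and every integer $q\ge0$,
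\[
\Pr\Big\{\sup_t r_t>2^q(1+\eps)K\Big\}\le\delta^{q+1}.
\]
In particular, the actions are almost surely bounded, and $\E\sup_t\|x_t\|\le CK$.
\end{lem}

\begin{proof}
Fix $\bar r\ge(1+\eps)K$, and call a test \emph{critical} if $r_t\le\bar r<r_t+h$ in its rounds. The radius can pass $\bar r$ only through the success of a critical test. During a critical test, Lemma~\ref{lem:null} and \eqref{eq:Y} give $\E_tY_t\le\lambda/2$. By Hoeffding's lemma,
\[
\E_t\,e^{\lambda(Y_t-\lambda)}\le e^{\lambda\E_tY_t+\lambda^2/2-\lambda^2}\le1 .
\]
So $e^{\lambda S}$ is a nonnegative supermartingale during the test, and it starts at one. By Ville's inequality, given the history at its start, a critical test succeeds with probability at most its level.

There may be infinitely many critical tests, but we claim that their levels add up to at most $\delta$ on every sample path. All of them belong to phases $(i,k)$ with the same $k$, determined by $2^k\le\bar r<2^{k+1}$. Each of these phases contains at most one critical test. For that test, $j/m=jh/2^k$ is the distance that the radius has already travelled in the phase, divided by $2^k$. These distances add up to at most $2^k$. Since also $\sum_{i\ge0}1/((i+1)(i+2))=1$, the claim follows from \eqref{eq:par}.

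A critical test can start only after the radius has reached $2^k>\bar r/2$. A union bound over the phases therefore gives
\[
\Pr\Big\{\sup_tr_t>\bar r\Big\}\le\delta\,\Pr\Big\{\sup_tr_t>\bar r/2\Big\}.
\]
The lemma follows by induction on $q$, since $\|x_t\|\le r_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Confinement is the case $q=0$ of Lemma~\ref{lem:bounded}. For the regret, we first bound the contribution of one phase and then sum over the phases. Let $u\in B_K$ minimize $\sum_{t\le T}c_t$.

Fix $(i,k)$ with $2^i\le T$, and let $I$ be the set of rounds $t\le T$ in this phase. Whether $t\in I$ is determined before round $t$. We condition on the history at the start of the phase, on the event that $I$ is not empty. In a round with $s_t=-1$, the loss $f_t$ is determined before $a_t$ is drawn. These losses, followed by zero losses up to the horizon $\tau$, are therefore admissible in Theorem~\ref{th:base}. Given the past, the sign $s_t$ is independent of $(z_t,a_t)$. Consequently,
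\[
\E\sum_{t\in I}\big(f_t(a_t)-f_t(a^*)\big)
=2\,\E\sum_{t\in I:\,s_t=-1}\big(f_t(a_t)-f_t(a^*)\big)\le2C_0\Gamma(\tau)\sqrt\tau .
\]
We now sum Lemma~\ref{lem:step} over $I$ and apply Lemma~\ref{lem:sum}. Since $|I|\le\tau$ and $AG=9lm(\rho+K)$, this gives
\begin{align}\label{eq:phase}
\E\sum_{t\in I}\big(c_t(x_t)-c_t(u)\big)\le C\,l(\rho+K)\big(m^{3/2}\sqrt\Lambda+m\Gamma(T)\big)\sqrt\tau .
\end{align}

The phase occurs with probability at most $\pi_k=\Pr\{\sup_tr_t\ge2^k\}$. Because $T\ge\Lambda$, we have $m\le8M(\rho,T)$. Put $W(\rho)=M(\rho,T)^{3/2}\sqrt\Lambda+M(\rho,T)\Gamma(T)$. Removing the conditioning in \eqref{eq:phase} and summing the geometric series in $i$, we get
\begin{align}\label{eq:sumk}
\E R(T)\le C\,l\sqrt T\sum_{k\ge0}\pi_k\,(2^k+K)\,W(2^k).
\end{align}

Suppose that $2^qK<2^k\le2^{q+1}K$ for some $q\ge0$. Then $\pi_k\le\delta^q\le16^{-q}$ by Lemma~\ref{lem:bounded}, and $W(2^k)\le(2^k/K)^{3/5}W(K)$ by \eqref{eq:M}. So the indices with $2^k>K$ contribute at most $CKW(K)$ to the sum in \eqref{eq:sumk}. There are at most $\log_2(2K)$ indices with $2^k\le K$, and each contributes at most $2KW(K)$. If $M<1/\eps$, these indices satisfy $W(2^k)\le(2^k/K)^{2/5}W(K)$, so that together they contribute at most $CKW(K)$. This proves \eqref{eq:upper}.
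\end{proof}

\begin{rem}\label{rem:smooth}
Smoothness enters only through Lemma~\ref{lem:null}, and only when $m<4/\eps$. For $\eps>0$ we may therefore drop Assumption~\ref{as:smooth} and take $L=\infty$ and $M=1/\eps$. Assumption~\ref{as:out} serves to make the tests valid and to place the comparator in $B_K$. Lemma~\ref{lem:step} uses only convexity and Assumption~\ref{as:lip}.
\end{rem}

\section{Lower Bound}\label{sec:lower}

The first term of \eqref{eq:upper} cannot be avoided. This is so in every dimension, even for independent and identically distributed costs that vanish at the origin and share a minimizer.

\begin{theorem}\label{th:lower}
Let $n\ge1$, $K\ge16$, $T\ge\Lambda$, and $M=M(K,T)$. For every $(\eps,\delta)$-confined algorithm with one-point feedback there is a sequence in $\cC_K$ on which
\[
\E R(T)\ge\frac{lK}{C}\min\big\{M^{3/2}\sqrt{\Lambda T},\ T\big\}.
\]
\end{theorem}

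In the proof, a small slope extends across about $M$ thin shells and could end in any of them. The decision maker has to rule out each shell separately. Assumption~\ref{as:lip} forces us to hide the slope in bounded noise. For this we use the next lemma, proved in Appendix~\ref{app:proofs}, where $\KL$ denotes the Kullback--Leibler divergence.

\begin{lem}\label{lem:noise}
Let $0<\Delta\le1/2$, and define the probability densities
\[
\varphi(v)=2(1-|v|)_+^3,\qquad \varphi_\Delta=(1-\Delta^3)\varphi+\tfrac14\Delta^3\,\mathbf 1_{[-2,2]}.
\]
Then $\KL(\varphi\,\|\,\varphi_\Delta)\le2\Delta^3$, and $\KL(\varphi\,\|\,\varphi_\Delta(\cdot-s))\le C_1\Delta^2$ for all $|s|\le\Delta$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Dividing the costs by $l$, we may assume $l=1\le L$. For an absolute constant $\eta\le2^{-10}$ to be fixed below, put
\[
\rho=\frac K8\ge2,\qquad m=\lfloor M\rfloor,\qquad h=\frac\rho m,\qquad
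g=\eta\min\big\{M^{3/2}\sqrt{\Lambda/T},\,1\big\},\qquad \Delta=\frac{512g}m\le\frac1{2m}.
\]
By \eqref{eq:M}, $M^{3/2}\sqrt{\Lambda/T}\le LK/M\le8Lh$. Hence $4g\le Lh$.

\emph{The costs.} Let $H(s)=\int_0^s\min\{v,1\}\,dv$. For a closed convex set $D$ with projection $\Pi_D$ and for $\omega>0$, the function $\omega H(\dist(x,D)/\omega)$ is a Moreau envelope of the distance to $D$. It is convex, and its gradient $(x-\Pi_Dx)/\max\{\omega,\dist(x,D)\}$ is $(1/\omega)$-Lipschitz and has norm at most one. Fix a unit vector $e$, let $D_b=\{se:s\ge b\}$, and define
\begin{gather*}
U_1(x)=H(\dist(x,D_\rho))-H(\rho),\qquad U_2(x)=H(\dist(x,D_0)),\\
F_b(x)=-g\,(x,e)+2gh\,H\big(\dist(x,B_b)/h\big).
\end{gather*}
For $b\ge2\rho$ and $\xi_t^1,\xi_t^2\in[-2,2]$ consider
\begin{align}\label{eq:hard}
c_t=F_b+\frac{2+\xi_t^1}{16}\,U_1+\frac{2+\xi_t^2}{16}\,U_2 .
\end{align}
This cost is convex and vanishes at the origin. Its gradient has norm at most $3g+\frac12\le1$ and Lipschitz constant at most $2g/h+\frac12\le L$. The projections onto $D_0$ and $D_\rho$ do not increase the norm of a point with $\|x\|\ge\rho$, so $(x,\nabla U_1(x))\ge0$ and $(x,\nabla U_2(x))\ge0$ at such a point. Also, $(x,\nabla F_b(x))\ge g\|x\|$ for $\|x\|\ge b+h$. Thus every sequence of the form \eqref{eq:hard} belongs to $\cC_{b+h}$. The point $(b+h/2)e$ minimizes each of $F_b$, $U_1$, and $U_2$.

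The two noise terms ensure that
\begin{align}\label{eq:amp}
\max\{|U_1(x)|,|U_2(x)|\}\ge\rho/4\qquad\text{for }\|x\|\ge2\rho .
\end{align}
Indeed, if $\dist(x,D_0)\ge\rho/2$, then $U_2(x)\ge(\rho-1)/2\ge\rho/4$. Otherwise the point of $D_0$ nearest to $x$ lies in $D_\rho$, and $U_1(x)\le H(\rho/2)-H(\rho)=-\rho/2$.

\emph{The environments.} Under $\mathbb P$, let $b=7\rho$ and let the variables $\xi_t^1,\xi_t^2$, $t\ge1$, be independent with density $\varphi$. The costs then lie in $\cC_K$. Under $\mathbb Q_j$, for $0\le j<m$, let $b=b_j=2\rho+jh$ and let these variables be independent with density $\varphi_\Delta$. The costs then lie in $\cC_{K_j}$, where $K_j=b_j+h\le3\rho$. Let $\mathcal E_j$ be the event that $\|x_t\|>(1+\eps)K_j$ for some $t\le T$. Since the algorithm is confined, $\mathbb Q_j(\mathcal E_j)\le\delta$.

From $\eps\le1/m$ we get $(1+\eps)K_j\le\min\{b_j+4h,\,6\rho\}$. Let $N_j$ count the rounds $t\le T$ with $b_j<\|x_t\|\le b_j+4h$. A point lies in at most four of these shells. We can therefore fix $j$ with $\E_{\mathbb P}N_j\le4T/m$.

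\emph{Change of measure.} Stop the interaction after round $T$, or at the first action of norm greater than $(1+\eps)K_j$, before the cost of that action is revealed. Consider an action $x$ whose cost is revealed. If $\|x\|\le b_j$, the observation is the same function of $(\xi_t^1,\xi_t^2)$ under $\mathbb P$ and $\mathbb Q_j$. By Lemma~\ref{lem:noise} and the data processing inequality, the divergence between its two laws is at most $4\Delta^3$. If $\|x\|>b_j$, then $0\le F_{b_j}(x)-F_{7\rho}(x)\le8gh$. By \eqref{eq:amp}, this difference has the same effect as a shift of one noise variable by at most $8gh\cdot64/\rho=\Delta$. In this case the divergence is at most $C_1\Delta^2+2\Delta^3$.

By the chain rule and the inequality $m\ge M/2$, the divergence between the laws of the stopped interaction under $\mathbb P$ and $\mathbb Q_j$ is at most
\[
4\Delta^3T+C_1\Delta^2\,\E_{\mathbb P}N_j\le(2+4C_1)\frac{\Delta^2T}m\le C\,\frac{g^2T}{M^3}\le C\eta^2\Lambda .
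\]
We fix $\eta$ so that this is at most $\Lambda/4$. The event $\mathcal E_j$ is determined by the stopped interaction. Inequality \eqref{eq:kl} in Appendix~\ref{app:support} gives $\mathbb P(\mathcal E_j)\Lambda\le\Lambda/4+\ln2$. Since $\Lambda\ge4\ln2$, we conclude that $\mathbb P(\mathcal E_j)\le1/2$.

\emph{The regret.} Under $\mathbb P$ the costs have a common minimizer, so every round contributes nonnegative regret. Outside $\mathcal E_j$ the first $T$ actions lie in $B_{6\rho}$, and round $t$ contributes at least $F_{7\rho}(x_t)-F_{7\rho}(7\rho e)\ge g\rho$. Hence $\E_{\mathbb P}R(T)\ge gKT/16$. For some realization of the costs, the expected regret is at least this average.
\end{proof}

Let us compare the two theorems for $K\ge16$. By Lemma~\ref{lem:bounded}, our algorithm also satisfies $\E R(T)\le ClKT$. So the bounds agree within a factor $CJ$ as soon as $M\Lambda\ge\Gamma(T)^2$. For $\eps=0$ this holds for all large $T$ and $J=1$, which proves \eqref{eq:zero}. If $\eps=T^{-\beta}$ with $\beta>0$ and the other parameters are fixed, the minimax regret at horizon $T$ is
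\[
\Theta\big(T^{\min\{(1+3\beta)/2,\ 4/5\}}\big).
\]
The exponent equals $2/3$ at $\beta=1/9$ and is constant from $\beta=1/5$ on. Letting $L\to\infty$ in Theorem~\ref{th:lower} shows that for $\eps=0$ no sublinear regret bound holds without smoothness.

\begin{rem}\label{rem:sure}
Taking $\delta=e^{-T}$ in Theorem~\ref{th:lower} shows that $(\eps,0)$-confined algorithms have linear worst-case regret. In fact, any deterministic bound on the actions has this effect. Let $l=1$, and suppose that for some $b\ge1$ the actions almost surely stay in $B_b$ on every sequence in $\cC_1$. Compare the costs
\[
\frac{H(\|x\|)}{6b}+\xi_t\qquad\text{and}\qquad\frac{H(\|x-2be\|)}{6b}+\frac{\xi_t}2,
\]
where the $\xi_t$ are independent and uniform on $[-1,1]$. These sequences lie in $\cC_1$ and $\cC_{2b}$, respectively. At every $x\in B_b$, the law of the second observation is absolutely continuous with respect to that of the first. By induction on $t$, the actions almost surely stay in $B_b$ for the second sequence too. Their regret is then at least $TH(b)/(6b)\ge T/12$.
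\end{rem}

\section{Two-point Feedback}\label{sec:two}

Suppose now that $c_t$ may be evaluated at two points $x_t$ and $x_t'$. Confinement is required of both points, and we charge the larger of the two costs. A single finite difference now yields the certificate of Remark~\ref{rem:radial}. We use a random coordinate method in a basis that contains the radial direction, and we let only radial steps increase the radius. The step size grows with the distance travelled, as in \cite{IHC}. The use of smoothness and of a lagged point to prevent overshoot follows the one-dimensional method of \cite{SGK}.

Start from $\mu_1=0$ and put
\[
r_t=\max\{1,\|\mu_1\|,\ldots,\|\mu_t\|\},\qquad \sigma_t=\frac{l}{2Lnt},\qquad
\frac1{\alpha_t}=3nL+\frac{l\sqrt{nt}}{r_t}.
\]
Let $e_t$ be a unit vector with $\mu_t=\|\mu_t\|e_t$. Extend it to an orthonormal basis and draw $v_t$ uniformly from that basis. Query $x_t=\mu_t-\sigma_te_t$ and $x_t'=x_t+\sigma_tv_t$, and compute
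\begin{align}\label{eq:two}
\gamma_t=\frac{c_t(x_t')-c_t(x_t)}{\sigma_t}+2L\sigma_t,\qquad
\hat g_t=n\gamma_tv_t,\qquad y_t=\mu_t-\alpha_t\hat g_t .
\end{align}
If $v_t=e_t$, set $\mu_{t+1}=y_t$. Otherwise let $\mu_{t+1}$ be the projection of $y_t$ onto $B_{r_t}$.

The segment from $x_t$ to $x_t'$ lies within distance $2\sigma_t$ of $\mu_t$. The mean value theorem and Assumption~\ref{as:smooth} therefore give
\begin{align}\label{eq:bias}
0\le\gamma_t-(\nabla c_t(\mu_t),v_t)\le4L\sigma_t=\frac{2l}{nt}.
\end{align}

\begin{lem}\label{lem:two}
For every sequence in $\cC_K$ and on every sample path, $\max\{\|x_t\|,\|x_t'\|\}\le r_t\le K$ and $r_{t+1}\le2r_t$ for all $t$.
\end{lem}

\begin{proof}
Both queries have norm at most $\max\{\|\mu_t\|,2\sigma_t\}\le r_t$. By \eqref{eq:bias} we have $|\gamma_t|\le3l$, so $\|\alpha_t\hat g_t\|\le|\gamma_t|/(3L)\le1$. Hence $r_{t+1}\le r_t+1\le2r_t$, and the radius can increase only if $v_t=e_t$ and $\gamma_t<0$. In that case \eqref{eq:bias} gives $(\nabla c_t(\mu_t),e_t)\le\gamma_t<0$. By \eqref{eq:radial}, $K\ge\|\mu_t\|+|\gamma_t|/L\ge\|\mu_{t+1}\|$. Since $r_1=1\le K$, the claim follows by induction.
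\end{proof}

\begin{theorem}\label{th:two}
Procedure \eqref{eq:two} is $(0,0)$-confined. For every $K\ge1$, every sequence in $\cC_K$, and every $T\ge1$, it satisfies
\[
\E R(T)\le C\big(lK\log_2(2K)\sqrt{nT}+nLK^2\big).
\]
\end{theorem}

\begin{proof}
Confinement follows from Lemma~\ref{lem:two}. Let $u\in B_K$ minimize $\sum_{t\le T}c_t$, and put $V(x)=\|x\|^2-2(x,u)$ and $V_t=V(\mu_t)$. Then $V_1=0$, $V_t\ge-K^2$, and $|V_t|\le3Kr_t$.

If $v_t\ne e_t$, then $\hat g_t$ is orthogonal to $\mu_t$, so $\|y_t\|^2\le r_t^2+\alpha_t^2\|\hat g_t\|^2$. The projection thus moves $y_t$ by at most $\alpha_t^2\|\hat g_t\|^2/(2r_t)$, and it does not increase its norm. For both types of step it follows that $V_{t+1}\le V(y_t)+K\alpha_t^2\|\hat g_t\|^2/r_t$. Expanding $V(y_t)$ and using $r_t\le K$ and $\alpha_t\le r_t/(l\sqrt{nt})$, we obtain
\begin{align}\label{eq:ogd}
(\hat g_t,\mu_t-u)\le\frac{V_t-V_{t+1}}{2\alpha_t}+\frac{K\|\hat g_t\|^2}{l\sqrt{nt}} .
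\end{align}

Write $1/\alpha_t=3nL+l\sqrt n\,\beta_t$ with $\beta_t=\sqrt t/r_t$. The constant part contributes at most $\frac32nLK^2$ to the sum of \eqref{eq:ogd} over $t\le T$. For $2\le t\le T$, the inequality $s-1\le\log_2s$ on $[1,2]$ gives
\[
r_t|\beta_t-\beta_{t-1}|\le\sqrt t-\sqrt{t-1}+\sqrt T\log_2(r_t/r_{t-1}).
\]
Summation by parts then yields
\[
\sum_{t=1}^T\beta_t(V_t-V_{t+1})=\sum_{t=2}^TV_t(\beta_t-\beta_{t-1})-\beta_TV_{T+1}\le3K\sqrt T\,(3+\log_2K).
\]

By \eqref{eq:bias}, $\|\E_t\hat g_t-\nabla c_t(\mu_t)\|\le2l/t$, and hence $\E_t\|\hat g_t\|^2=n\|\E_t\hat g_t\|^2\le9nl^2$. The last terms of \eqref{eq:ogd} therefore add up to at most $18lK\sqrt{nT}$ in expectation. Finally, by convexity and Assumption~\ref{as:lip},
\[
\max\{c_t(x_t),c_t(x_t')\}-c_t(u)\le2l\sigma_t+(\nabla c_t(\mu_t),\mu_t-u)\le\E_t(\hat g_t,\mu_t-u)+\frac{5lK}t .
\]
Summing over $t$ and taking expectations completes the proof.
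\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined the regret needed to keep the actions of a bandit algorithm near an unknown ball outside which the costs increase. With one-point feedback, a relative overshoot $\eps$ leads to the rate $\min\{\eps^{-3/2}T^{1/2},T^{4/5}\}$, and confinement with probability one forces linear regret. With two-point feedback, exact confinement is compatible with the rate $\sqrt{nT}$. Unlike the method of \cite{TK}, our algorithms use the constant $l$ and, except in the case of Remark~\ref{rem:smooth}, the constant $L$. We have not shown that the factor $\log_2(2K)$ or the dimension-dependent term in \eqref{eq:upper} is sharp. In particular, the joint dependence on $n$ and on a fixed $\eps>0$ remains open.

\appendix
\section{Supporting Theorems}\label{app:support}

\begin{theorem}[\cite{BJLR}]\label{th:base}
For every $\tau\ge1$ there is a polynomial-time algorithm $\cA_\tau$ on the unit ball $\mathbb B\subset\R^{n+1}$ with the following property. In step $s$ it draws $a_s$ with fresh randomness from a law determined by its current state, and it observes $f_s(a_s)$. The convex loss $f_s:\mathbb B\to[-1,1]$ may depend on everything that happened earlier, but not on that fresh randomness. Then, for every $a\in\mathbb B$,
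\[
\E\sum_{s=1}^\tau\big(f_s(a_s)-f_s(a)\big)\le C_0\Gamma(\tau)\sqrt\tau .
\]
\end{theorem}

The main theorem of \cite[Section~4]{BJLR} is stated with high probability for losses in $[0,1]$. On the ball of radius $\sqrt d$ in $\R^d$, it bounds the regret against an adaptive adversary by $Cd^{3/2}\ln^5(100\tau d/p)\sqrt\tau$ with probability $1-p$. Theorem~\ref{th:base} follows by rescaling the ball and the losses, with $d=n+1$ and $p=1/(4\tau)$. A randomized adversary is covered by conditioning on its random seed. The sampling law of this algorithm is a radially projected Gaussian.

We also use three standard inequalities. Hoeffding's lemma states that $\E e^{\lambda Y}\le e^{\lambda\E Y+\lambda^2/2}$ if $|Y|\le1$. Ville's inequality states that a nonnegative supermartingale starting at one ever reaches $1/p$ with probability at most $p$. Data processing and the bound $\ln2$ on the binary entropy give, for every event $\mathcal E$,
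\begin{align}\label{eq:kl}
\KL(\mathbb P\,\|\,\mathbb Q)\ge\mathbb P(\mathcal E)\ln\frac1{\mathbb Q(\mathcal E)}-\ln2 .
\end{align}

\section{Proofs of Lemmas}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:null}]
If $\|y_t\|\le r_t-h$, then $d_t=0$. Otherwise, with $e=y_t/\|y_t\|$,
\[
d_t=-\int_{r_t-h}^{\|y_t\|}(\nabla c_t(se),e)\,ds,
\]
and the interval of integration has length at most $h$.

Suppose first that $m\ge4/\eps$. Then $\eps(r_t-h)\ge\eps(m-1)h\ge2h$, so $(1+\eps)(r_t-h)\ge r_t+h>(1+\eps)K$. Thus $r_t-h>K$, and Assumption~\ref{as:out} gives $d_t\le0$.

If $m<4/\eps$, the definition of $m$ gives $m^5\ge L^2\rho^2\tau/(l^2\Lambda)$. Equivalently, $\lambda\ge L\rho/(lm^2)$, that is, $G\lambda\ge3Lh^2$. On the interval of integration we have $K-s<2h$. Hence \eqref{eq:radial} yields $d_t\le2Lh^2\le G\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We have $\Phi_{a^*}(z)=(1-1/A)z+u/A$ with $A\ge1$. By convexity,
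\[
AG\big(f_t(a_t)-f_t(a^*)\big)\ge Ac_t(y_t)-(A-1)c_t(z_t)-c_t(u),
\]
which rearranges to
\begin{align}\label{eq:convex}
c_t(y_t)-c_t(u)\le AG\big(f_t(a_t)-f_t(a^*)\big)+(A-1)\big(c_t(z_t)-c_t(y_t)\big).
\end{align}
Let $z^{(0)}=0,z^{(1)},\ldots,z^{(\tau)}$ be the Markov chain of Step~1, run for $\tau$ steps. Given the past, $z_t$ has the law of $z^{(\nu)}$, and $\Pi_ty_t$ has the law of $z^{(\nu+1)}$. The average over $\nu$ telescopes:
\[
\E_t\{c_t(z_t)-c_t(\Pi_ty_t)\}=\frac{c_t(0)-\E_tc_t(z^{(\tau)})}\tau\le\frac{2l\rho}\tau\le\frac G\tau .
\]
Therefore $\E_t\{c_t(z_t)-c_t(y_t)\}\le\E_td_t+G/\tau$. Moreover, $\E_tc_t(x_t)=\E_tc_t(y_t)+\frac12\E_td_t$. Substituting both relations into the conditional expectation of \eqref{eq:convex} and using \eqref{eq:Y} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Before each round of a test, $S$ is below the threshold $\lambda^{-1}\ln(1/\delta_j)>0$, and one round increases it by at most one. So the sum of $Y_t-\lambda$ over the rounds of this test in $I$ is at most $\lambda^{-1}\ln(1/\delta_j)+1$. The number of tests is at most $\min\{m,\tau\}\le\sqrt{m\tau}$. Hence
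\[
\sum_{t\in I}Y_t\le\lambda\tau+\sqrt{m\tau}+\frac1\lambda\sum_{j=0}^{m-1}\ln\frac1{\delta_j}.
\]
Using $m^m/m!\le e^m$, $\Lambda\ge1+\ln2$, and $i+2\le3\tau$, we get
\[
\sum_{j=0}^{m-1}\ln\frac1{\delta_j}\le m\ln\frac2\delta+\sum_{j=1}^{m-1}\ln\frac mj+\ln\big((i+1)(i+2)\big)\le2m\Lambda+2\Gamma(\tau).
\]
It remains to note that $\lambda\tau=m\Lambda/\lambda=\sqrt{m\Lambda\tau}$ and $1/\lambda\le\sqrt\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
The first bound follows from $\varphi_\Delta\ge(1-\Delta^3)\varphi$. For the second, note that $\varphi(\cdot+s)$ is supported in $[-2,2]$. Bounding the divergence by the $\chi^2$-divergence gives
\[
\KL(\varphi\,\|\,\varphi_\Delta(\cdot-s))\le\int_{-2}^2\frac{(\varphi(v+s)-\varphi_\Delta(v))^2}{\varphi_\Delta(v)}\,dv .
\]
Put $\omega(v)=(1-|v|)_++\Delta$. On $[-2,2]$ we have
\[
\varphi_\Delta\ge\frac{\omega^3}{16},\qquad|\varphi(\cdot+s)-\varphi|\le6\Delta\omega^2,\qquad|\varphi-\varphi_\Delta|\le2\Delta^3\le2\Delta\omega^2 .
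\]
So the integrand is at most $1024\Delta^2\omega$. Since $\int_{-2}^2\omega\le3$, the claim holds with $C_1=3072$.
\end{proof}

\end{document}
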